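# A short proof of strong metric subregularity in mathematical programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note gives a short proof of a theorem of Osmolovskii and Veliov on problems in Banach spaces with twice continuously Fréchet differentiable data, an operator equation and finitely many inequalities. The theorem asserts that the Karush-Kuhn-Tucker system is strongly metrically subregular if the derivative of the equality constraint is surjective, the strict Mangasarian-Fromovitz condition holds, and the Hessian of the Lagrangian is coercive on the critical cone. As in the original statement, the perturbed multipliers are not assumed to be close to the reference ones. Apart from the definition of the derivative, the proof uses only the open mapping theorem and the Bolzano-Weierstrass theorem.

**Keywords:** mathematical programming, Karush-Kuhn-Tucker conditions, strong metric subregularity, Banach spaces

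## 1. Introduction

We study the problem

$$\min f_0(x)\quad\text{subject to}\quad g(x)=0,\quad f(x)\le 0, \tag{1}$$

in which $X$ and $Y$ are real Banach spaces, and $f_0:X\to\mathbb R$, $f=(f_1,\dots,f_k):X\to\mathbb R^k$ and $g:X\to Y$ have continuous second Fréchet derivatives. In terms of the Lagrange function

$$L(x,\alpha,y^*)=f_0(x)+\langle\alpha,f(x)\rangle+\langle y^*,g(x)\rangle,\qquad \alpha\in\mathbb R^k,\ y^*\in Y^*,$$

its Karush-Kuhn-Tucker (KKT) system reads

$$L_x(x,\alpha,y^*)=0,\qquad g(x)=0,\qquad f(x)\in N(\alpha). \tag{2}$$

Here $N(\alpha)$ is the normal cone to $\mathbb R^k_+$ at $\alpha$. For $\alpha\ge0$ it consists of the vectors $s\le 0$ with $\alpha_is_i=0$ for all $i$, and otherwise it is empty. Thus (2) is the inclusion $0\in F(x,y^*,\alpha)$ for the *optimality mapping*

$$F(x,y^*,\alpha):=\{L_x(x,\alpha,y^*)\}\times\{g(x)\}\times\big(f(x)-N(\alpha)\big). \tag{3}$$

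Its values are subsets of $Z:=X^*\times Y\times\mathbb R^k$. For $z=(\zeta,\eta,\xi)\in Z$ we put $\|z\|=\|\zeta\|+\|\eta\|+|\xi|$.

**Definition 1** *Let $0\in F(\hat x,\hat y^*,\hat\alpha)$. Strong metric subregularity (SMSr) of $F$ at this point for zero means that, for some constant $\lambda$, some neighborhood $U$ of the point and some neighborhood $V$ of $0\in Z$,*

$$\|x-\hat x\|+|\alpha-\hat\alpha|+\|y^*-\hat y^*\|\le\lambda\|z\|\quad\text{whenever } (x,y^*,\alpha)\in U,\ z\in F(x,y^*,\alpha)\cap V.$$

The term is due to Dontchev and Rockafellar (2004). In finite dimensions, the strict Mangasarian-Fromovitz condition and the second-order sufficient condition imply SMSr of $F$; see Dontchev and Rockafellar (1998), Theorem 2.6, and Cibulka, Dontchev and Kruger (2018), Section 7.1.

Osmolovskii and Veliov (2021a), Theorems 4 and 5, proved this in Banach spaces, with a neighborhood $U$ that restricts only $x$. They first show that the perturbed multipliers are bounded, using the stability of positive independence, and then estimate the increments of the multipliers. Next they move $x-\hat x$ into the critical cone by the Banach space version of Hoffman's lemma (Hoffman, 1952; Ioffe, 1979). Finally, they estimate the resulting remainders and solve a quadratic inequality for $\|x-\hat x\|$. A version with two norms is given in Osmolovskii and Veliov (2021b).

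Another route goes through Bonnans and Shapiro (2000), Theorem 5.9, from which Kanzow and Steck (2018), Theorem 3.2, derive an error bound for constraints with values in a Hilbert space. These results allow general convex constraint sets, which we do not treat. They assume the strict Robinson condition and coercivity on an enlarged critical cone. To apply them to (1), one needs the perturbation theory on which they rest, and one must also deduce these two hypotheses from those of Section 3.

The purpose of this note is to prove the theorem of Osmolovskii and Veliov (2021a) in full, without Hoffman's lemma, separation of cones, stability theorems for constraint systems, or preliminary estimates of the multipliers. We divide a sequence of counterexamples by its full primal-dual distance from the reference point. If the primal part of the normalized sequence tends to zero, the strict Mangasarian-Fromovitz condition fails. If it does not, the second-order condition fails.

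Normalizing a sequence of counterexamples and testing the stationarity equation with a critical direction are standard devices; see, e.g., Bonnans (1994) and Bonnans and Shapiro (2000). The convergence argument in Case 1 below is essentially the one in the proof of Proposition 1 of Osmolovskii and Veliov (2021a). The simplification comes from two observations. First, $L_x$ is affine in the multipliers, so the normalizing factor need not be small, or even bounded. Second, if one passes to the limit in the finitely many linearized inequalities *before* correcting the direction, then the correction has to solve only linear equations.

## 2. Preliminaries

Let $A:X\to Y$ be a surjective bounded linear operator. The open mapping theorem provides a constant $M$ such that

$$\text{every } y\in Y \text{ equals } Ah \text{ for some } h\in X \text{ with } \|h\|\le M\|y\|. \tag{4}$$

For such $y$ and $h$ and any $v\in Y^*$ we have $\langle v,y\rangle=\langle A^*v,h\rangle\le M\|A^*v\|\|y\|$. Hence

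$$\|v\|\le M\|A^*v\|\qquad\text{for all } v\in Y^*. \tag{5}$$

**Lemma 1** *Let $A$ be as above and let $B:X\to\mathbb R^k$ be linear and bounded. If $Au_n\to0$ and $Bu_n\to b$, then there are $w_n\in X$ such that*

$$Aw_n=0,\qquad Bw_n=b,\qquad \|w_n-u_n\|\to0.$$

**Proof** By (4), there are $h_n\to0$ with $Ah_n=Au_n$. The vectors $b_n:=B(u_n-h_n)$ lie in the subspace $E:=B(\ker A)$ of $\mathbb R^k$ and tend to $b$, so $b\in E$. Choosing preimages of a basis of $E$, we obtain a linear map $R:E\to\ker A$ with $BR=\mathrm{id}_E$. It is continuous because $\dim E<\infty$. Take $w_n=u_n-h_n+R(b-b_n)$. □

## 3. Statement of the problem

Fix a solution $(\hat x,\hat\alpha,\hat y^*)$ of (2) and write

$$A=g'(\hat x),\qquad B=f'(\hat x),\qquad H=L_{xx}(\hat x,\hat\alpha,\hat y^*):X\to X^*.$$

Since $g(\hat x)=0$ and $L_x(\hat x,\hat\alpha,\hat y^*)=0$, we have, as $x\to\hat x$,

$$g(x)=A(x-\hat x)+o(\|x-\hat x\|),\qquad f(x)=f(\hat x)+B(x-\hat x)+o(\|x-\hat x\|), \tag{6}$$

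$$L_x(x,\hat\alpha,\hat y^*)=H(x-\hat x)+o(\|x-\hat x\|),\qquad \|g'(x)-A\|+\|f'(x)-B\|\to0. \tag{7}$$

The set of active indices and its two parts are

$$I=\{i: f_i(\hat x)=0\},\qquad I_0=\{i\in I:\hat\alpha_i=0\},\qquad I_1=\{i\in I:\hat\alpha_i>0\}.$$

By complementarity, $\hat\alpha_i=0$ for $i\notin I$. The *critical cone* is

$$K=\{w\in X:\ Aw=0,\ \ (Bw)_i\le0\ (i\in I_0),\ \ (Bw)_i=0\ (i\in I_1)\}.$$

**Assumption 1** *$AX=Y$.*

**Assumption 2** (strict Mangasarian-Fromovitz condition) *The only pair $(\beta,v)\in\mathbb R^k\times Y^*$ satisfying $B^*\beta+A^*v=0$ and*

$$\beta_i\ge0\quad(i\in I_0),\qquad \beta_i=0\quad(i\notin I) \tag{8}$$

*is $(0,0)$.*

**Assumption 3** (second-order sufficient condition) *For some $c_0>0$, we have $\langle Hw,w\rangle\ge c_0\|w\|^2$ for all $w\in K$.*

These are Assumptions 1(a), 2 and 3 of Osmolovskii and Veliov (2021a). Their Assumption 1(b), the existence of a Mangasarian-Fromovitz direction, will not be used.

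## 4. Strong metric subregularity

For $z=(\zeta,\eta,\xi)\in Z$, the inclusion $z\in F(x,y^*,\alpha)$ is the *perturbed KKT system*

$$g(x)=\eta,\qquad f(x)\le\xi, \tag{9}$$

$$\alpha_i\ge0,\qquad \alpha_i\big(f_i(x)-\xi_i\big)=0,\qquad i=1,\dots,k, \tag{10}$$

$$L_x(x,\alpha,y^*)=\zeta. \tag{11}$$

**Theorem 1** (Osmolovskii and Veliov, 2021a) *Suppose that Assumptions 1–3 hold at a solution $(\hat x,\hat\alpha,\hat y^*)$ of (2). Then there are $\varepsilon,\delta,\lambda>0$ with the following property. If $|\xi|,\|\eta\|,\|\zeta\|<\varepsilon$, then every solution $(x,\alpha,y^*)$ of (9)–(11) with $\|x-\hat x\|<\delta$ satisfies*

$$\|x-\hat x\|+|\alpha-\hat\alpha|+\|y^*-\hat y^*\|\le\lambda\big(|\xi|+\|\eta\|+\|\zeta\|\big). \tag{12}$$

In the language of Definition 1, the same statement reads as follows.

**Theorem 2** *Under the hypotheses of Theorem 1, the mapping $F$ has the SMSr property at $(\hat x,\hat y^*,\hat\alpha)$ for zero, with $U=\{x:\|x-\hat x\|<\delta\}\times Y^*\times\mathbb R^k$ for some $\delta>0$.*

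**Remark 1** The proof uses the smoothness of the data only through (6)–(7), and the completeness of $X$ only through (4). It therefore also covers the two-norm setting of Osmolovskii and Veliov (2021b); see Theorem 2.3 in their review (2025). Namely, let $\|\cdot\|'\le\|\cdot\|$ be a second norm on $X$, and keep Assumptions 1 and 2. Suppose that $A$, $B$, $H$ are bounded, and that (6), (7) and Assumption 3 hold, with respect to $\|\cdot\|'$ and the induced dual and operator norms, where $x\to\hat x$ still means $\|x-\hat x\|\to0$. Since (4) remains true for the smaller norm, the proof applies unchanged. It gives (12) for $\|x-\hat x\|<\delta$, with $\|x-\hat x\|'$ on the left and with $\zeta$ measured throughout in the norm dual to $\|\cdot\|'$.

**Proof of Theorem 1** Suppose that the assertion fails for $\varepsilon=\delta=1/n$ and $\lambda=n$, for every $n$. Then there are $z_n=(\zeta_n,\eta_n,\xi_n)\to0$ and corresponding solutions $(x_n,\alpha_n,y_n^*)$ of (9)–(11) such that $x_n\to\hat x$ and

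$$t_n:=\|x_n-\hat x\|+|\alpha_n-\hat\alpha|+\|y_n^*-\hat y^*\|>n\|z_n\|.$$

In particular, $t_n>0$ and $z_n/t_n\to0$. We do not assume that $t_n\to0$. Put

$$u_n=\frac{x_n-\hat x}{t_n},\qquad \beta_n=\frac{\alpha_n-\hat\alpha}{t_n},\qquad v_n=\frac{y_n^*-\hat y^*}{t_n},$$

so that $\|u_n\|+|\beta_n|+\|v_n\|=1$. By the Bolzano-Weierstrass theorem we may assume that

$$\|u_n\|\to\rho\in\mathbb R,\qquad \beta_n\to\beta\in\mathbb R^k,\qquad Bu_n\to b\in\mathbb R^k.$$

The vector $\beta$ satisfies (8). Indeed, for $i\in I_0$ we have $\beta_{n,i}=\alpha_{n,i}/t_n\ge0$. For $i\notin I$ and large $n$ we have $f_i(x_n)<\xi_{n,i}$, so $\alpha_{n,i}=0=\hat\alpha_i$ by (10).

Since $L_x$ is affine in the multipliers, (11) can be written as

$$\frac{L_x(x_n,\hat\alpha,\hat y^*)}{t_n}+f'(x_n)^*\beta_n+g'(x_n)^*v_n=\frac{\zeta_n}{t_n}.$$

As $\|x_n-\hat x\|\le t_n$, the remainders in (6)–(7) at $x=x_n$ tend to zero after division by $t_n$. Since $v_n$ is bounded, (7) yields

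$$\|Hu_n+B^*\beta+A^*v_n\|\to0. \tag{13}$$

*Case 1: $\rho=0$.* By (13), $A^*v_n\to-B^*\beta$. By (5), $v_n$ is then a Cauchy sequence in $Y^*$. Its limit $v$ satisfies $B^*\beta+A^*v=0$ and $|\beta|+\|v\|=1$, which contradicts Assumption 2.

*Case 2: $\rho>0$.* Now $t_n\to0$, because $t_n\|u_n\|=\|x_n-\hat x\|\to0$. Dividing (6) by $t_n$ and using (9), we get

$$Au_n\to0,\qquad b_i=\lim_{n\to\infty}\frac{f_i(x_n)-\xi_{n,i}}{t_n}\le0\quad(i\in I).$$

Let $i\in I$. If $\hat\alpha_i>0$ or $\beta_i>0$, then $\alpha_{n,i}=\hat\alpha_i+t_n\beta_{n,i}>0$ for large $n$, so $b_i=0$ by (10). Together with (8), this shows that

$$b_i\le0\quad(i\in I_0),\qquad b_i=0\quad(i\in I_1),\qquad\langle\beta,b\rangle=0.$$

Hence the vectors $w_n$ given by Lemma 1 belong to $K$ and satisfy

$$\langle B^*\beta+A^*v_n,w_n\rangle=\langle\beta,b\rangle+\langle v_n,Aw_n\rangle=0.$$

Since $\|w_n-u_n\|\to0$, we have $\|w_n\|\to\rho$, and (13) holds with $w_n$ in place of $u_n$. Assumption 3 now gives

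$$c_0\|w_n\|^2\le\langle Hw_n,w_n\rangle=\langle Hw_n+B^*\beta+A^*v_n,\,w_n\rangle\to0,$$

which contradicts $\rho>0$. □
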